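# Global Trainability and Accuracy Limits of Mixed IQP-QCBMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of instantaneous quantum polynomial-time (IQP) circuits are quantum circuit Born machines (QCBMs) that can be optimized classically. Lee and Kim showed that their low-body maximum mean discrepancy (MMD) loss has no local barren plateau at a data-agnostic initialization and, under two assumptions on the data, at data-dependent ones. Whether training reaches a small loss was left open. We prove that it does for every target distribution, provided the qubits are trained one at a time while the kernel bandwidth grows. With $2^a$ equally weighted branches on $n$ qubits, one sweep of stochastic gradient descent from any of these initializations ends with expected loss $O(\log^2a/a+n^{-1/2})$ after $\mathrm{poly}(n,2^a)$ steps. Polynomial-time training therefore reaches loss $(\log n)^{-1+o(1)}$. We further show that an inverse-polylogarithmic rate is the best possible for training driven by low-order data moments. Reaching $(\log n)^{-10}$ on every target in polynomial time would give a subexponential quantum algorithm for 3-SAT, whatever optimizer and entangling gates are used.

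## I. Introduction

A quantum circuit Born machine generates data by measuring a parametrized state [1]. IQP circuits suit this purpose because their output is believed to be hard to sample classically [2], while their Pauli-$Z$ correlators are easy to estimate [3]. An MMD loss built from these correlators can be minimized without quantum hardware [4].

The known trainability guarantees for these models concern the start of training. Densely connected circuits have a barren plateau under full-angle random initialization. Sparse graphs and suitable small-angle initializations restore an inverse-polynomial variance of the loss or its gradient [5–7], in line with the general theory of warm starts [8]. Such bounds do not control the loss at which training ends.

Lee and Kim [9] extended this theory to the *mixed IQP-QCBM*, a weighted mixture of IQP circuits called branches, which generalizes the ancilla construction of Ref. [10]. For polynomially many branches they proved local trainability at a data-agnostic center. They proved the same at a global and a cluster center when the data groups are approximately factorizable and one sufficiently heavy group is noncollapsed. They note that convergence to a useful solution does not follow. This leaves two questions: whether gradient training can be proved to reach a small loss, and how small a loss efficient training can guarantee.

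We answer the first question for every target. The training rule, which we call a *sweep*, visits the qubits once in random order. At each visit it runs stochastic gradient descent on that qubit's one-body angles, with the bandwidth matched to the number of qubits visited so far. From all three centers, the final loss tends to zero as the ancilla count grows (Theorem 1). Neither assumption of Ref. [9] is needed. To our knowledge, this is the first bound on the final loss of a gradient-trained IQP Born machine that holds for arbitrary data.

For the second question we prove a complexity barrier (Theorem 2). Unless 3-SAT has subexponential quantum algorithms, the best worst-case loss of polynomial-time moment-based training lies between $(\log n)^{-10}$ and $(\log n)^{-1+o(1)}$. This holds even though the model can represent every target to inverse-polynomial loss.

The rate $1/a$ is already known as an approximation rate. Boedihardjo, Strohmer, and Vershynin [11] and Jain, Sah, and Sawhney [12] approximate low-order moments by partitioning the data, and the latter obtain squared error $O(1/a)$ by conditioning on at most $a$ random bits. Crognaletti *et al.* [13] use moments up to a cutoff to build a classical sampler that is close to an IQP circuit in MMD. These are direct constructions, whereas Theorem 1 analyzes gradient descent. Other related approaches add IQP components by boosting [14], or prove convergence of MMD descent with an adaptive bandwidth under a gradient-dominance assumption [15]. Our central argument adapts the random-order analysis of greedy Max-Cut by Mathieu and Schudy [16]. The closest hardness results are those of Refs. [13, 17], discussed in Sec. IV.

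Section II defines the model and the sweep. Section III states the trainability results, and Sec. IV gives the limits on accuracy. Sections V and VI discuss their scope and conclude. Full proofs are in the appendices.

## II. Mixed IQP-QCBM and its training

We use the model, loss, and initialization centers of Ref. [9].

### A. Branches and their correlators

A branch applies $U(\boldsymbol\theta)=\prod_G e^{i\theta_GX_G}$ to $|0\rangle^{\otimes n}$. Here $G$ runs over the single qubits and the edges of an arbitrary interaction graph. Its correlator on $A\subseteq[n]$ is [3, 9]

$$
z_A(\boldsymbol\theta)=\mathbb E_{s}\cos\Big(2\sum_{G:\,|G\cap A|\text{ odd}}\theta_Gs_G\Big),\tag{1}
$$

where $s$ is uniform in $\{\pm1\}^n$ and $s_G=\prod_{v\in G}s_v$.

The mixture has $L$ branches with fixed weights $\pi_\ell>0$ summing to one. Its correlators are $z_A=\sum_\ell\pi_\ell z_A(\boldsymbol\theta^{(\ell)})$. We measure its size by the *effective ancilla count*

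$$
a:=-\log_2\sum_\ell\pi_\ell^2\le\log_2L .
$$

For $L=2^a$ uniform weights, the mixture is the system marginal of one compiled IQP circuit with $a$ ancillas [10].

A *product point* is a parameter choice with every two-body angle zero. There

$$
z_A=\sum_\ell\pi_\ell\prod_{v\in A}c_v^{(\ell)},\qquad c_v^{(\ell)}:=\cos2\theta_v^{(\ell)}.\tag{2}
$$

### B. Low-body MMD loss

The target is an arbitrary distribution $\nu$ of spins $y\in\{\pm1\}^n$, with moments $t_A=\mathbb E_\nu\prod_{v\in A}y_v$. The squared MMD between the model and target marginals on $S\subseteq[n]$ is [18]

$$
\mathcal L_{S,p}=\sum_{A\subseteq S}p^{|A|}(1-p)^{|S|-|A|}(z_A-t_A)^2 .\tag{3}
$$

A Gaussian kernel of bandwidth $\sigma$ has $p=\frac12(1-e^{-1/(2\sigma^2)})$, and $p=1/2$ is the zero-bandwidth limit.

All our results concern the low-body loss $\mathcal L:=\mathcal L_{[n],\bar m/n}$, where the mean Pauli weight $\bar m>0$ is a fixed constant. We write $w_A$ for its weights. The letter $C$ denotes constants that depend only on $\bar m$.

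A small loss is always representable. Let each branch output one fixed string, drawn independently from $\nu$. Then $z_A$ has mean $t_A$ and variance at most $2^{-a}$, so

$$
\mathbb E\,\mathcal L_{S,p}\le2^{-a}\quad\text{for all }S\text{ and }p.\tag{4}
$$

This construction copies data strings into the parameters. It says nothing about what descending the loss can find.

### C. Initialization strategies

The three centers are product points:

- The *data-agnostic* center has $\theta_v^{(\ell)}=\pi/4$ and uniform weights.
- The *global* center has $c_v^{(\ell)}=t_{\{v\}}$ and uniform weights.
- The *cluster* center uses a partition of the data into $L$ groups. It sets $c_v^{(\ell)}$ to the mean of $y_v$ in group $\ell$, and $\pi_\ell$ to the mass of that group.

To initialize from a center, we add independent uniform noise on $[-r,r]$ to each one-body angle, with $1/\mathrm{poly}(n)\le r\le\pi/4$. At the data-agnostic center the noise may be omitted.

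### D. The qubit sweep

The sweep has a seed size $q$, a step budget $T$, and a learning rate $\eta$. Draw a uniformly random order $v_1,\dots,v_n$ of the qubits, and put $S_j=\{v_1,\dots,v_j\}$. Set $p_j=1/2$ for $j\le q$ and $p_j=\bar m/j$ for $j>q$. Visit $j$ has two parts.

1. *Descent.* Draw $\tau$ uniformly from $\{0,\dots,T-1\}$ and take $\tau$ steps. In each step, form a set $A$ that contains $v_j$ and includes each qubit of $S_{j-1}$ independently with probability $p_j$. Then update all branches simultaneously by
$$
\theta_{v_j}^{(\ell)}\leftarrow\theta_{v_j}^{(\ell)}-\frac{\eta}{\pi_\ell}\,\frac{\partial(z_A-t_A)^2}{\partial\theta_{v_j}^{(\ell)}}.\tag{5}
$$
2. *Rounding.* If $j\le q$, independently replace each $\theta=\theta_{v_j}^{(\ell)}$ by $0$ with probability $\cos^2\theta$, and by $\pi/2$ otherwise.

Equation (5) is stochastic gradient descent on $\mathcal L_{S_j,p_j}$ with one sampled operator per step. For uniform weights it is ordinary descent at rate $\eta$ in the compiled angles, because the Walsh–Hadamard matrix $H$ relating the two sets of angles satisfies $HH^{\mathsf T}=LI$.

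Rounding preserves the model distribution in expectation. Its role is to separate coincident branches, which gradient steps alone cannot do [9].

From the unperturbed data-agnostic center, every unvisited qubit has $c_v^{(\ell)}=0$. Hence $\mathcal L_{[n],p}=(1-p)^{n-j}\mathcal L_{S_j,p}+\text{const}$ during visit $j$. The descent is then block-coordinate descent on the full $n$-qubit MMD with a bandwidth schedule.

## III. Globally trainable initializations

### A. The local criterion

Reference [9] calls a center locally trainable if the loss variance is inverse-polynomial on a surrounding hypercube of inverse-polynomial width. At the data-dependent centers, its proof assumes that every group moment is within $(C_0/n)^{|A|/2}$ of the product of the group means. Averaging over the groups then gives, at the center,

$$
\mathcal L\le\sum_{k\ge2}\binom nk\Big(\frac{\bar m}{n}\Big)^k\Big(\frac{C_0}{n}\Big)^k=O(n^{-2}).
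$$

That guarantee thus covers centers that are nearly optimal before training. We are interested in all centers, and first record that the local conclusion survives in this generality.

**Proposition 1 (Local criterion).** *For $L=O(\mathrm{poly}(n))$ and every target, each product point is locally trainable. This includes the three centers and every iterate of the sweep.*

The proof is elementary (Appendix B). Since it applies to good and bad points alike, the variance cannot tell us where training ends.

### B. Convergence from the three centers

**Theorem 1 (Global trainability, informal).** *Take any target and any interaction graph. Start from the data-agnostic initialization, the global initialization, or the cluster initialization of any partition. If $4\bar m+6\le a\le2n$, a sweep of $O\big(n(L^2+n^2)\log^2n\big)$ gradient steps ends with*

$$
\mathbb E\,\mathcal L\le C\Big(\frac{\ln^2a}{a}+\frac1{\sqrt n}\Big).\tag{6}
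$$

Because $\mathcal L\ge0$, Eq. (6) also bounds the gap to the global minimum over all angles, including the two-body angles. For large $n$, any fixed accuracy is reached with a number of branches independent of $n$. With $L=\Theta(n)$ uniform branches, the expected loss is $O((\log\log n)^2/\log n)$.

The theorem remains true if $t_A$ in Eq. (5) is replaced by the parity of one fresh sample from $\nu$. In that case it bounds the population loss.

*Proof sketch.* By Eq. (2), the loss is convex in the means $c_v^{(\ell)}$ of a single qubit, and descent in the angles solves this convex problem. The first $q=\lfloor a/2\rfloor$ visits thereby learn a $q$-qubit marginal almost exactly.

It remains to show that the loss stays small as the other qubits join. We compare the angles given to a new qubit with those it would have received at each earlier position in the order. Since the order is random, these alternatives cost on average almost the same as the qubits already placed. A matrix martingale bounds the discrepancy, whose total over the sweep is $O(\ln^2q/q+n^{-1/2})$. Appendix A contains the formal statement and proof.

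### C. Mode separation and small mixtures

Let $\Delta^2$ be the least loss of one ancilla-free circuit. Proposition 2 of Ref. [9] states that the branch diversity, the root-mean-square MMD between a branch and the mixture, is at least $\Delta-\sqrt{\mathcal L}$. Suppose that $\Delta$ stays bounded away from zero along a family of targets. Theorem 1 and Markov's inequality then show that, for large $n$, a constant number of ancillas gives $\mathcal L\le\Delta^2/4$ with probability at least $0.9$. The sweep thus beats every ancilla-free circuit and creates diversity at least $\Delta/2$, even from coincident branches.

Restarts give a guarantee for small mixtures as well. In a *blind sweep*, the first $q$ visits simply set each angle to $0$ or $\pi/2$ by a fair coin.

**Corollary 1 (Small mixtures).** *Let $\max\{3,2\bar m\}\le q\le n$. For any weights and any target, a blind sweep with the step budget of Theorem 1 satisfies*

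$$
\mathcal L\le C\big(2^{-a}+q^{-1}\ln^2q+n^{-1/2}\big)
$$

*with probability at least $2^{-qL-1}$.*

For uniform weights, take $q$ of order $L\ln^2L$. A number of restarts independent of $n$ then reaches loss $O(1/L+n^{-1/2})$, which for large $n$ is the order of Eq. (4).

## IV. Limits on the attainable accuracy

### A. Cluster centers

The rate in Eq. (6) is within a factor $O(\ln^2a)$ of the best that any cluster center can guarantee. The next statement carries the covariance-loss lower bound of Ref. [11] over to our setting.

**Proposition 2 (Cluster floor).** *For $L\ge2$ and all sufficiently large $n$, there is a target on which every cluster center with $L$ groups has $\mathcal L=\Omega(1/\log L)$.*

Appendix B gives the proof.

### B. Moment-based training

A *moment-based trainer* is a polynomial-time classical or quantum algorithm that outputs a mixed IQP-QCBM. It accesses the target only by requesting exact moments $t_A$ with $|A|\le K\log_2n$, for some constant $K$. It may choose the graph, the number of branches, the weights, and all angles freely.

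An operator drawn from the weights $w_A$ has order at least $k$ with probability at most $\bar m^k/k!$. Up to a negligible failure probability, the definition therefore covers every polynomial-time optimizer that starts at the data-agnostic or global center and uses the moments of such sampled operators. It also covers the sweep from those centers. It excludes methods that read individual data strings, such as spectral clustering.

**Theorem 2 (Accuracy barrier).** *Suppose a moment-based trainer achieves $\mathcal L\le\varepsilon(n)$ with probability at least $1/3$, for every target and all large $n$.*

*(i) If $\varepsilon(n)=n^{-\gamma}$ for some $\gamma>0$, then $\mathsf{NP}\subseteq\mathsf{BQP}$.*

*(ii) If $\varepsilon(n)=(\log_2n)^{-10}$, then 3-SAT with $N$ clauses has a bounded-error quantum algorithm running in time $2^{O(N^{4/5})}$.*

*Proof sketch.* We encode a satisfying assignment by secret sharing, in such a way that a quadratic penalty checks the encoding. All moments of order $O(\log n)$ can be computed without knowing the assignment, so we can answer the trainer's requests. A model of small loss has small expected penalty, and sampling it reveals a solution. Appendix C gives the details.

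Ullman and Vadhan [17] proved a related barrier for private synthetic data, assuming one-way functions. Crognaletti *et al.* [13] proved NP-hardness of matching a prescribed list of moments, also through targets whose listed moments are known without a solution. Theorem 2 concerns the Gaussian-kernel loss itself and grants access to all moments up to logarithmic order.

## V. Discussion

Theorem 1 concerns a specific schedule. We do not prove convergence for simultaneous descent on all angles at fixed bandwidths, which is the protocol used in the experiments of Ref. [9]. The loss $\mathcal L$ need not decrease monotonically along a sweep, and our bound does not exploit the information in a data-dependent center. From a good cluster center, one should keep the better of the initial and final models.

The seed visits use zero bandwidth on $q=O(\log L)$ qubits. This only improves the rate. Appendix A also treats a schedule whose mean Pauli weight never exceeds $\bar m$, with expected loss $O(a^{-1/2}\ln^{5/2}a+n^{-1/2})$. Neither bound is informative at the ancilla counts $a\le4$ tested in Ref. [9], and we report no numerical experiments.

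The sweep leaves the two-body angles at zero, so its output can be sampled classically. Any later optimization that lowers $\mathcal L$ preserves Eq. (6). Entangling gates may help on particular data. Theorem 2 indicates, however, that they cannot take moment-based training past an inverse-polylogarithmic loss on all data.

## VI. Conclusion

With a suitable coordinate and bandwidth schedule, the three initializations of the mixed IQP-QCBM are globally trainable for every target. Polynomially many gradient steps reach loss $(\log n)^{-1+o(1)}$, while moment-based training cannot guarantee $(\log n)^{-10}$ unless 3-SAT has subexponential quantum algorithms. The exact exponent remains open, as does the behavior of descent at a fixed bandwidth.

## Appendix A: Global trainability: proofs

Three ideas below come from earlier work. Lemma 1 treats reparametrized gradient descent as mirror descent, as in Ref. [19]. The comparison in Lemma 3 adapts the fictitious cuts of Ref. [16]. Its dimension-free matrix estimate uses the function $e^x-1-x$, as in Ref. [21].

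Consider a random product point in which the angles of distinct qubits are independent. We say that it has *saturation at most $b$* if, for every qubit $v$,

$$
\mathbb E\sum_\ell\pi_\ell\ln\frac{2}{1-|c_v^{(\ell)}|}\le b .
$$

The unperturbed data-agnostic center has $b=\ln2$.

For any perturbed center, let $\xi$ be the distance of a one-body angle from $\frac\pi2\mathbb Z$. Then $(1-|c|)/2=\sin^2\xi\ge(0.9\,\xi)^2$. Also $\Pr[\xi\le x]\le x/r$, so $\mathbb E\ln(1/\xi)\le1+\ln(1/r)$. Hence $b=3+2\ln(1/r)=O(\log n)$ suffices, even if every group is collapsed.

Since $4^a\le L^2$, Theorem 1 follows from the next statement.

**Theorem 1′ (Global trainability, formal).** *Let $4\bar m+6\le a\le2n$, and let the start have saturation at most $b$. Run the sweep with*

$$
q=\lfloor a/2\rfloor,\qquad T=\lceil(1+b)^2(4^a+n^2)\rceil,\qquad\eta=\frac1{64\sqrt T}.
$$

*Then Eq. (6) holds for every target.*

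We use these values of $T$ and $\eta$ throughout. Let $\mathcal F_j$ record the first $j$ visits. These visits read only the qubits of $S_j$, so we may draw the starting angles of each qubit when it is visited.

### 1. A single visit

Given $\mathcal F_{j-1}$ and $v_j$, define for $c\in[-1,1]^L$

$$
f_j(c)=\mathbb E_B\Big(\sum_\ell\pi_\ell c_\ell\prod_{v\in B}c_v^{(\ell)}-t_{B\cup\{v_j\}}\Big)^2,
$$

where $B$ contains each qubit of $S_{j-1}$ independently with probability $p_j$. This function is convex. If $c$ lists the means of qubit $v_j$, then

$$
\mathcal L_{S_j,p_j}=(1-p_j)\mathcal L_{S_{j-1},p_j}+p_jf_j(c).\tag{A1}
$$

**Lemma 1 (One visit).** *After the descent part of visit $j$,*

$$
\mathbb E[f_j(c)\mid\mathcal F_{j-1},v_j]\le\min_{[-1,1]^L}f_j+C\min\{2^{-a},1/n\}.
$$

*Proof.* Let $c^*$ be a minimizer, and put

$$
D_\ell(\theta)=-(1+c_\ell^*)\ln|\cos\theta|-(1-c_\ell^*)\ln|\sin\theta| .
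$$

Then $0\le D_\ell(\theta)\le\ln[2/(1-|\cos2\theta|)]$. So $D=\sum_\ell\pi_\ell D_\ell(\theta_{v_j}^{(\ell)})$ is nonnegative, and its initial expectation is at most $b$.

Equation (5) adds $\epsilon=h_\ell\sin2\theta$ to the angle $\theta$ of branch $\ell$, where

$$
h_\ell=4\eta(z_A-t_A)\prod_{v\in A\setminus\{v_j\}}c_v^{(\ell)} .
$$

We use only two properties of this quantity: $|h_\ell|\le8\eta\le1/8$, and $\pi_\ell\,\mathbb E h_\ell=2\eta\,\partial_\ell f_j(c)$ given the current iterate. Both persist when $t_A$ is replaced by the parity of a fresh sample.

The addition formulas give

$$
\frac{\cos(\theta+\epsilon)}{\cos\theta}=\cos\epsilon-h_\ell(1-c_\ell)\frac{\sin\epsilon}{\epsilon},\qquad
\frac{\sin(\theta+\epsilon)}{\sin\theta}=\cos\epsilon+h_\ell(1+c_\ell)\frac{\sin\epsilon}{\epsilon}.
$$

Both ratios lie in $[1/2,3/2]$. Since $|\epsilon|\le|h_\ell|$, their logarithms are $-h_\ell(1-c_\ell)+O(h_\ell^2)$ and $h_\ell(1+c_\ell)+O(h_\ell^2)$, uniformly in $\theta$. Thus $D_\ell$ changes by $2h_\ell(c_\ell^*-c_\ell)+O(\eta^2)$.

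By convexity, the expected change of $D$ in one step is at most

$$
4\eta\,\nabla f_j(c)\cdot(c^*-c)+C\eta^2\le4\eta\,[f_j(c^*)-f_j(c)]+C\eta^2 .
$$

Sum this over $T$ steps. The expected excess of $f_j$ at the uniformly chosen iterate $\tau$ is at most $b/(4\eta T)+C\eta\le C(1+b)/\sqrt T$. ∎

### 2. The seed visits

**Lemma 2 (Seed).** *For $q=\lfloor a/2\rfloor$ and every $p$, the first $q$ visits give $\mathbb E\,\mathcal L_{S_q,p}\le Cq2^{-q}$.*

*Proof.* Put $\Lambda_j=\mathcal L_{S_j,1/2}$, evaluated after visit $j$, so that $\Lambda_0=0$.

Before visit $j\le q$, rounding has made each branch $\ell$ output a fixed string $x^{(\ell)}$ on $S_{j-1}$. Let $\mu'$ and $\nu'$ be the model and target marginals on $S_{j-1}$. Parseval's identity gives $\Lambda_{j-1}=\sum_x(\mu'(x)-\nu'(x))^2$.

Let $g(x)=\mathbb E_\nu[y_{v_j}\mid y|_{S_{j-1}}=x]$, with $g(x)=0$ if $\nu'(x)=0$. For the choice $c_\ell=g(x^{(\ell)})$, Parseval's identity gives

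$$
f_j(c)=\sum_xg(x)^2(\mu'(x)-\nu'(x))^2\le\Lambda_{j-1}.
$$

Hence $\min f_j\le\Lambda_{j-1}$.

Rounding replaces the means by independent signs with the same expectations. It therefore raises the expected value of $f_j$ by at most $\sum_\ell\pi_\ell^2=2^{-a}$. Lemma 1 and Eq. (A1) now give $\mathbb E\Lambda_j\le\mathbb E\Lambda_{j-1}+C2^{-a}$.

Finally, $\mathcal L_{S_q,p}\le\sum_{A\subseteq S_q}(z_A-t_A)^2=2^q\Lambda_q$, and $a\ge2q$. ∎

### 3. Transfer from $q$ qubits to $n$ qubits

Call a rule for visit $i$ *nonanticipating* if the angles it assigns to $v_i$ depend only on $\mathcal F_{i-1}$, on $v_i$, and on fresh randomness. We allow $\mathcal F_0$ to contain randomness independent of the order and of the starting angles.

**Lemma 3 (Transfer).** *Let $\max\{3,2\bar m\}\le q\le n$. Suppose the first $q$ visits follow any nonanticipating rule, and the remaining visits follow the sweep. Then*

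$$
\mathbb E\,\mathcal L\le C\Big(\mathbb E\,\mathcal L_{S_q,\bar m/q}+\frac{\ln^2q}{q}+\frac1{\sqrt n}\Big).
$$

*Proof.* Steps 1 and 2 express the change of the loss through the cost of the new qubit. Steps 3–5 compare this cost with the average cost of the earlier qubits. Step 6 sums the errors.

*Step 1 (matrix form of the loss).* Let $\Omega$ be the disjoint union of the branch labels and $\{\pm1\}^n$. Define $\varsigma(\ell)=\pi_\ell$ and $\varsigma(y)=-\nu(y)$. For a matrix $F$ indexed by $\Omega$, write

$$
\langle F\rangle=\sum_{\omega,\omega'}\varsigma(\omega)\varsigma(\omega')F(\omega,\omega').
$$

Then $|\langle F\rangle|\le4\max|F|$, and $\langle F\rangle\ge0$ if $F$ is positive semidefinite. The entrywise product $\circ$ preserves positive semidefiniteness, by Schur's theorem.

A *column* of qubit $v$ is a vector $u\in[-1,1]^\Omega$ with $u(y)=y_v$ for every string $y$. Its other entries are candidate means $u(\ell)=c_v^{(\ell)}$. Let $u_i$ be the column produced by visit $i$, and put $W_i=u_iu_i^{\mathsf T}$.

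By Eq. (2), $z_A-t_A=\sum_\omega\varsigma(\omega)\prod_{i:\,v_i\in A}u_i(\omega)$ for $A\subseteq S_j$. Define $K_{j,p}=\prod_{i\le j}(1-p+pW_i)$, with all operations entrywise. Expanding the product gives

$$
\mathcal L_{S_j,p}=\langle K_{j,p}\rangle,\qquad f_{j+1}(c)=\langle K_{j,p_{j+1}}\circ uu^{\mathsf T}\rangle,
$$

where $u$ is the column of $v_{j+1}$ with means $c$.

*Step 2 (a potential).* With an entrywise exponential, put

$$
R_j=\frac1j\sum_{i\le j}W_i,\qquad P_j=e^{\bar m(R_j-1)},\qquad\Phi_j=\langle P_j\rangle .
$$

The matrix $P_j$ is positive semidefinite with entries in $(0,1]$.

For $x_i\in[0,1]$ one has $|\prod_i(1-x_i)-e^{-\sum_ix_i}|\le\frac12\sum_ix_i^2$. Apply this with $x_i=p(1-W_i(\omega,\omega'))$, for $j\ge q$ and $p\in\{\bar m/j,\bar m/(j+1)\}$. It gives $\max|K_{j,p}-P_j|\le C/j$. Therefore

$$
|\mathcal L_{S_j,\bar m/j}-\Phi_j|\le\frac Cj,\qquad|f_{j+1}(c)-\langle P_j\circ uu^{\mathsf T}\rangle|\le\frac Cj .\tag{A2}
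$$

From now on let $q\le j<n$. Since $R_{j+1}-R_j=(W_{j+1}-R_j)/(j+1)$, an entrywise Taylor expansion gives

$$
\Phi_{j+1}\le\Phi_j+\frac{\bar m}{j+1}\langle P_j\circ(W_{j+1}-R_j)\rangle+\frac C{j^2}.\tag{A3}
$$

*Step 3 (comparison with earlier positions).* Let $V_i=[n]\setminus S_i$, and let $\mathrm{av}_i$ denote the uniform average over $v\in V_i$. For $v\in V_{i-1}$, define

$$
Y_i(v)=\mathbb E[W_i\mid\mathcal F_{i-1},\,v_i=v].
$$

The function $Y_i$ is $\mathcal F_{i-1}$-measurable, and $\mathrm{av}_{i-1}Y_i=\mathbb E[W_i\mid\mathcal F_{i-1}]$. Each $Y_i(v)$ is an average of matrices $uu^{\mathsf T}$ over columns $u$ of the qubit $v$.

Fix $\mathcal F_j$ and $v\in V_j$. By Lemma 1 and Eq. (A2), for every $i\le j$,

$$
\langle P_j\circ Y_{j+1}(v)\rangle\le\min_{u\text{ column of }v}\langle P_j\circ uu^{\mathsf T}\rangle+\frac Cj\le\langle P_j\circ Y_i(v)\rangle+\frac Cj .
$$

Averaging over $i$ and $v$ yields

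$$
\mathbb E[\langle P_j\circ W_{j+1}\rangle\mid\mathcal F_j]\le\langle P_j\circ\widetilde R_j\rangle+\frac Cj,\qquad\widetilde R_j:=\frac1j\sum_{i\le j}\mathrm{av}_jY_i .\tag{A4}
$$

*Step 4 (sampling without replacement).* Put

$$
\overline R_j=\frac1j\sum_{i\le j}\mathbb E[W_i\mid\mathcal F_{i-1}],\qquad M_k=\sum_{i\le k}(\mathrm{av}_kY_i-\mathrm{av}_{i-1}Y_i).
$$

Then $M_0=0$ and $M_j=j(\widetilde R_j-\overline R_j)$.

The function $Z_k=\sum_{i\le k}Y_i$ on $V_{k-1}$ is $\mathcal F_{k-1}$-measurable, and its entries are bounded by $k$. Moreover,

$$
M_k-M_{k-1}=\mathrm{av}_kZ_k-\mathrm{av}_{k-1}Z_k=\frac{\mathrm{av}_{k-1}Z_k-Z_k(v_k)}{n-k}.
$$

Since $v_k$ is uniform in $V_{k-1}$, each entry of $M_k$ is a martingale. Its second moment at time $j$ is at most

$$
\sum_{k\le j}\frac{k^2}{(n-k)^2}\le j^2\sum_{k\le j}\frac2{(n-k)(n-k+1)}=\frac{2j^3}{n(n-j)} .
$$

The entries of $P_j$ are bounded by one, so

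$$
\mathbb E\,|\langle P_j\circ(\widetilde R_j-\overline R_j)\rangle|\le4\sqrt{\frac{2j}{n(n-j)}} .\tag{A5}
$$

*Step 5 (a matrix martingale).* We claim that, for $0<\lambda\le1$,

$$
\mathbb E\langle P_j\circ\overline R_j\rangle\le(1+\lambda)\,\mathbb E\langle P_j\circ R_j\rangle+\frac{8\ln(2+\lambda^2j)}{\lambda j}.\tag{A6}
$$

In this step, exponentials and logarithms are matrix functions. We use the following consequence of Lieb's theorem [20, Corollary 1.5]: for a fixed Hermitian $F$ and a random Hermitian $Z$,

$$
\mathbb E\operatorname{tr}e^{F+Z}\le\operatorname{tr}e^{F+\log\mathbb Ee^Z}.\tag{A7}
$$

Let $J=\operatorname{diag}\sqrt{|\varsigma|/2}$ and $\Sigma=\operatorname{diag}(\operatorname{sign}\varsigma)$. The matrices $\widehat W_i=JW_iJ$ and $\widehat P=\Sigma JP_jJ\Sigma$ are positive semidefinite with trace at most one. For symmetric $F$ we have $\langle P_j\circ F\rangle=4\operatorname{tr}(\widehat PJFJ)$.

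Put $\beta=1-e^{-\lambda}$ and

$$
Q_k=\sum_{i\le k}\big(\beta\,\mathbb E[\widehat W_i\mid\mathcal F_{i-1}]-\lambda\widehat W_i\big).
$$

The scalar inequalities $e^{-\lambda x}\le1-\beta x$ on $[0,1]$ and $\ln x\le x-1$ imply

$$
\log\mathbb E[e^{-\lambda\widehat W_i}\mid\mathcal F_{i-1}]\preceq-\beta\,\mathbb E[\widehat W_i\mid\mathcal F_{i-1}].
$$

Apply Eq. (A7) conditionally at each step, and use monotonicity of the trace exponential. This gives $\mathbb E\operatorname{tr}e^{Q_j}\le\operatorname{tr}I$. Consequently,

$$
\mathbb E\operatorname{tr}(e^{Q_j}-I-Q_j)\le-\mathbb E\operatorname{tr}Q_j\le(\lambda-\beta)j\le\lambda^2j/2 .
$$

Let $h$ be the larger of zero and the top eigenvalue of $Q_j$. The function $e^x-1-x$ is nonnegative and at least $e^x/2-1$. Hence $\mathbb Ee^h\le2+\lambda^2j$, and Jensen's inequality gives $\mathbb Eh\le\ln(2+\lambda^2j)$.

On every sample path,

$$
j\big(\beta\langle P_j\circ\overline R_j\rangle-\lambda\langle P_j\circ R_j\rangle\big)=4\operatorname{tr}(\widehat PQ_j)\le4h .
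$$

Equation (A6) follows, because $1/\beta\le(1+\lambda)/\lambda$ and $\langle P_j\circ R_j\rangle\ge0$.

*Step 6 (summing the errors).* Let $\phi_k=e^{-\bar m}\bar m^k\langle R_j^{\circ k}\rangle/k!$. Then $0\le\phi_k\le4e^{-\bar m}\bar m^k/k!$, and

$$
\Phi_j=\sum_k\phi_k,\qquad\bar m\langle P_j\circ R_j\rangle=\sum_kk\phi_k .
$$

The terms with $k>\ln q$ contribute at most $q^{-1}\sum_kke^k\phi_k\le C/q$ to the second sum. Therefore

$$
\bar m\langle P_j\circ R_j\rangle\le\Phi_j\ln q+C/q .\tag{A8}
$$

Choose $\lambda=\sqrt{q/j}/\ln q$. Then $\lambda\le1$ and $\lambda^2j\le q$. Combining Eqs. (A3)–(A6) with Eq. (A8) gives

$$
\mathbb E\Phi_{j+1}\le\Big(1+\frac{\sqrt q}{j^{3/2}}\Big)\mathbb E\Phi_j+\frac{C\ln^2q}{\sqrt q\,j^{3/2}}+\frac C{\sqrt{nj(n-j)}} .
$$

We have $\sum_{j\ge q}j^{-3/2}\le3/\sqrt q$, and $\sum_{j=1}^{n-1}[j(n-j)]^{-1/2}$ is bounded by an absolute constant. Iterating the recursion yields

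$$
\mathbb E\Phi_n\le e^3\Big(\mathbb E\Phi_q+\frac{C\ln^2q}{q}+\frac C{\sqrt n}\Big).
$$

Equation (A2) at $j=q$ and $j=n$ completes the proof. ∎

### 4. Consequences

*Proof of Theorem 1′.* The range of $a$ ensures $\max\{3,2\bar m\}\le q\le n$. The seed visits are nonanticipating, so we may insert Lemma 2 into Lemma 3. ∎

*Proof of Corollary 1.* Consider an auxiliary run that draws $L$ independent strings from $\nu$ in advance, one per branch. In its first $q$ visits it copies the corresponding bits into the branches. This rule is nonanticipating, and Eq. (4) gives $\mathbb E\,\mathcal L_{S_q,\bar m/q}\le2^{-a}$. By Lemma 3 and Markov's inequality, this run meets the stated bound with probability at least $1/2$.

Given the order, each of the $2^{qL}$ seeds has probability $2^{-qL}$ in the blind sweep and probability at most one in the auxiliary run. Given the order and the seed, the two runs continue with the same law. The blind sweep therefore succeeds with probability at least $2^{-qL}/2$. ∎

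*A schedule that is low-body throughout.* Use $p_j=\min\{1/2,\bar m/j\}$ at every visit, and put $\chi=p_q^{-q}$. In a seed visit, the probability of each set $B$ lies in $[1/\chi,1]$ under both $p_j$ and $1/2$. The two versions of $f_j$ are thus within a factor $\chi$ of each other.

The proof of Lemma 2 then gives $\mathbb E\Lambda_j\le\chi^2(\mathbb E\Lambda_{j-1}+C2^{-a})$, and hence $\mathbb E\,\mathcal L_{S_q,p}\le2^{O(q^2\ln q)-a}$. For large $a$, take $q$ to be a sufficiently small constant multiple of $\sqrt{a/\ln a}$. Lemma 3 gives the rate quoted in Sec. V.

## Appendix B: The local criterion and the cluster floor

*Proof of Proposition 1.* Perturb all angles of a product point independently and uniformly within $r=n^{-3}$. Choose a qubit $v$ and a branch $\ell$ with $\pi_\ell\ge1/L$. Condition on all angles except $\theta=\theta_v^{(\ell)}$.

By Eq. (1), $z_A(\boldsymbol\theta^{(\ell)})$ is independent of $\theta$ if $v\notin A$. Otherwise it equals $\operatorname{Re}(\zeta_Ae^{2i\theta})$, where

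$$
\zeta_A=\mathbb E_s\exp\Big(2is_v\sum_{G\ne\{v\},\ |G\cap A|\text{ odd}}\theta_Gs_G\Big).
$$

Thus $\mathcal L=\sum_{|k|\le2}\Gamma_ke^{2ik\theta}$, with $\Gamma_2=\frac14\pi_\ell^2\sum_{A\ni v}w_A\zeta_A^2$.

Without two-body angles, each $\zeta_A$ is real and $\zeta_{\{v\}}=1$. The two-body angles change $\zeta_A$ by at most $n^2r=1/n$. With $p=\bar m/n$, this gives for large $n$

$$
|\Gamma_2|\ge\frac p{4L^2}\big[(1-p)^{n-1}-2/n\big]=\Omega(n^{-1}L^{-2}).
$$

Let $\mathsf S$ shift $\theta$ by $h=2r/5$. The operator $\prod_{k=-2}^1(\mathsf S-e^{2ikh})$ annihilates every harmonic of $\mathcal L$ except $e^{4i\theta}$, which it multiplies by a number of modulus at least $h^4$. Its coefficients have absolute sum at most $16$. So, for all $\theta$ and every constant $x$,

$$
\sum_{k=0}^4(\mathcal L(\theta+kh)-x)^2\ge(|\Gamma_2|h^4/16)^2 .
$$

Integrate over the first fifth of the range of $\theta$. The conditional variance, and hence the total variance, is $\Omega(r^8n^{-2}L^{-4})$. ∎

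*Proof of Proposition 2.* Let $d=\lceil3\log_2L\rceil$. Take $d$ independent fair spins $x_1,\dots,x_d$, copy each onto $\lfloor n/d\rfloor$ qubits, and fix the remaining qubits. Two qubits in block $i$ have target moment $1$. At a cluster center, their model correlator is $\rho_i=\sum_\ell\pi_\ell\,\mathbb E[x_i\mid\ell]^2$.

Pinsker's inequality and independence of the spins give, in terms of mutual information,

$$
\sum_i\rho_i\le2\sum_iI(x_i;\ell)\le2I(x;\ell)\le2\ln L\le d/2 .
$$

Hence $\sum_i(1-\rho_i)^2\ge d/4$. Each block has $\Omega(n^2/d^2)$ pairs, each of weight $\Omega(n^{-2})$. Therefore $\mathcal L=\Omega(1/d)$. ∎

## Appendix C: The accuracy barrier: proof

The encoding below draws on randomized branching programs [23] and probing-secure circuits [24]. We prove the properties we need directly.

*Proof of Theorem 2.* Take a 3-SAT formula with $N$ clauses. The number of qubits $n$ is chosen in Step 6. Put $\kappa=5\lceil K\log_2n\rceil+1$.

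*Step 1 (equations over $\mathbb F_3$).* We use the standard reduction to one-in-three satisfiability [22]. A clause $l_1\vee l_2\vee l_3$ holds exactly when four new variables can be set so that each of the triples

$$
(\neg l_1,e_1,e_2),\qquad(l_2,e_2,e_3),\qquad(\neg l_3,e_3,e_4)
$$

has exactly one true member.

Represent true by $-1$ and false by $+1$. Three literals include exactly one true literal if and only if their sum is $1$ modulo $3$. The formula thus becomes a system of $3N$ equations

$$
\epsilon_1x_{j_1}+\epsilon_2x_{j_2}+\epsilon_3x_{j_3}=1\quad\text{in }\mathbb F_3,\tag{C1}
$$

with known signs $\epsilon_k$ and unknowns $x_j\in\{\pm1\}$.

*Step 2 (local constraints).* Write each $x_j$ as a product of $\kappa$ signs $\xi_{j,1},\dots,\xi_{j,\kappa}$. The identity $\alpha+\epsilon x_j=x_j(x_j\alpha+\epsilon)$ expresses the addition of $\epsilon x_j$ as a composition of $2\kappa$ affine maps of $\mathbb F_3$.

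Concatenate these maps for the three terms of Eq. (C1), and subtract $1$ in the last map. This gives maps $\alpha\mapsto g_i\alpha+\beta_i$, indexed cyclically by $i\in\mathbb Z_{6\kappa}$. Each $g_i$ is one of the signs $\xi$, and each $\beta_i$ is known. The composition is a translation, and it has a fixed point exactly when Eq. (C1) holds.

For each equation, introduce *shares* $\alpha_{i,u}\in\mathbb F_3$ for $1\le u\le\kappa$ and *carries* $\rho_{i,u}\in\mathbb F_3$ for $1\le u<\kappa$. With $\rho_{i,0}=\rho_{i,\kappa}=0$, impose

$$
\alpha_{i+1,u}=g_i\alpha_{i,u}+\beta_i\mathbf 1[u=1]+\rho_{i,u}-\rho_{i,u-1}.\tag{C2}
$$

Each constraint involves at most five variables. Summing over $u$ shows that the totals $\alpha_i=\sum_u\alpha_{i,u}$ obey $\alpha_{i+1}=g_i\alpha_i+\beta_i$ around the whole cycle. Any solution of all constraints (C2) therefore yields a satisfying assignment.

*Step 3 (marginals that hide the solution).* Suppose $x$ solves the system (C1). Draw a random solution of (C2) as follows.

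1. Choose the signs uniformly, subject to their products being the $x_j$.
2. For each equation, compute the totals $\alpha_i$ starting from $\alpha_0=0$.
3. Independently split each total into uniform shares with that sum.
4. Let Eq. (C2) determine the carries.

Let $\mathcal W$ be any set of fewer than $\kappa$ variables. We show that their joint law does not depend on $x$.

Mark the signs in $\mathcal W$, and also the sign $g_i$ for each carry $\rho_{i,u}\in\mathcal W$. Fewer than $\kappa$ signs are marked, so the marked signs are independent and uniform.

Choose an index $u^*$ such that $\mathcal W$ contains no share $\alpha_{i,u^*}$ of any equation. Conditional on all signs, the shares with $u\ne u^*$ are independent and uniform. Summing Eq. (C2) on the side that avoids $u^*$ gives

$$
\rho_{i,u}=\begin{cases}\sum_{u'\le u}(\alpha_{i+1,u'}-g_i\alpha_{i,u'})-\beta_i,&u<u^*,\\[2pt]-\sum_{u'>u}(\alpha_{i+1,u'}-g_i\alpha_{i,u'}),&u\ge u^*.\end{cases}
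$$

Thus the shares and carries in $\mathcal W$ are uniform on an affine subspace that depends only on the marked signs.

We can enumerate the marked signs, find each subspace by Gaussian elimination, and list its points. This computes the law of $\mathcal W$ exactly in time $6^\kappa\,\mathrm{poly}(N,\kappa)$, without knowledge of $x$.

*Step 4 (the target).* Introduce an indicator bit $I_{w,\gamma}$ for each variable $w$ and each of its values $\gamma$. Introduce another, $I_{e,\sigma}$, for each constraint $e$ and each assignment $\sigma$ of its variables that satisfies it. There are $d=O(N\kappa^2)$ bits in total. Define

$$
\mathcal E=\sum_w\Big(1-\sum_\gamma I_{w,\gamma}\Big)^2+\sum_e\Big(1-\sum_\sigma I_{e,\sigma}\Big)^2+\sum_{e,\sigma}\sum_{w\in e}I_{e,\sigma}(1-I_{w,\sigma(w)}).
$$

This penalty is a nonnegative integer. It vanishes exactly when the bits describe a solution of (C2). In spin variables it has degree two. Its linear coefficients have absolute sum $O(d)$, and it has $O(d)$ nonzero quadratic coefficients, each of size $O(1)$.

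Assume $n\ge d$. Define the target $\nu$ by drawing the random solution of Step 3 and copying each indicator bit onto a block of $\lfloor n/d\rfloor$ qubits. Any remaining qubits are fixed.

A moment of order at most $K\log_2n$ depends on fewer than $\kappa$ variables. By Step 3, we can answer each request of the trainer in time $\mathrm{poly}(n)$.

*Step 5 (a small loss reveals a solution).* Sample the trained model on a quantum computer, and read one independently and uniformly chosen qubit from each block. Let $\delta_i$ and $\delta_{ii'}$ be the errors in the one- and two-body moments of the resulting $d$ spins. They are averages of $z_A-t_A$ over a block or over a pair of blocks.

One-body weights are $\Theta(1/n)$, and two-body weights are $\Theta(1/n^2)$. Jensen's inequality therefore gives

$$
\sum_i\delta_i^2\le Cd\,\mathcal L,\qquad\sum_{i<i'}\delta_{ii'}^2\le Cd^2\mathcal L .
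$$

The penalty vanishes under the target. By the coefficient bounds and the Cauchy–Schwarz inequality, under the model

$$
\Pr[\mathcal E\ne0]\le\mathbb E\,\mathcal E\le Cd\sqrt{d\,\mathcal L}+C\sqrt d\sqrt{d^2\mathcal L}\le C'\sqrt{d^3\mathcal L}.
$$

If $d^3\varepsilon(n)=o(1)$, one run of the trainer followed by one sample yields a satisfying assignment with probability at least $1/3-o(1)$.

We stop the trainer at its time bound and check the decoded assignment, so an unsatisfiable formula is never accepted. Repetition gives a bounded-error quantum algorithm for 3-SAT with running time $\mathrm{poly}(n)$.

*Step 6 (choice of $n$).* For (i), we may assume $\gamma\le1$. Take $n=\lceil N^{4/\gamma}\rceil$. Then $d^3\varepsilon(n)=O(N^{-1}\log^6N)$, and the running time is polynomial in $N$.

For (ii), take $n=2^{\lceil N^{4/5}\rceil}$. Then $d=O((\log n)^{13/4})$, so $d^3\varepsilon(n)=O((\log n)^{-1/4})$. The running time is $2^{O(N^{4/5})}$.

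In both cases $d\le n$ for large $N$. ∎
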